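# Graphon Recovery from Anonymous Ego Networks via Minimal Head Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ego networks are often the only data available on a large social network. However, each one is a biased sample of the population, and the bias depends on the ego's unobserved type. We ask whether anonymous ego networks nevertheless determine the model and the size of the whole network. They do, for every graphon that is positive almost everywhere. Each ego network gives a lower bound on the population size through a convex program. The supremum of these bounds is exact, and an ego that nearly attains it nearly removes its own sampling bias. For graphons bounded away from zero, a bounded number of ego networks gives any fixed accuracy once mutual friend counts are large, and we show that this sparsity condition cannot be relaxed.

## 1 Introduction

Much of what is known about large social networks comes from asking a few people who their friends are, and which of those friends know each other. Names are frequently withheld. The analyst then holds several small unlabeled graphs, and may not even know the size of the population they came from.

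Kim and Rinaldo [12] studied such a graph under the stochastic block model (SBM). The ego's own community is over-represented in it, and their `Mutual-Friends` algorithm uses this bias to find that community, provided the community is not too small. We ask whether the bias can be *undone*. The problem looks circular: the right weights depend on the ego's community, and finding that community requires some knowledge of the population proportions.

Existing methods use more data or have a narrower target. From unlabeled ego networks, [8] estimates the counts of subgraphs that have a node adjacent to all their other nodes; other subgraphs are not covered. Exponential family models with locally observable statistics are fitted in [13], and Erdős–Rényi models of known size in [19]. The size of an SBM is estimated in [5] from a uniform induced subgraph with observed degrees and communities. Low-rank models are recovered in [3] when the alters are named. Shotgun assembly [7, 10] allows anonymous neighborhoods, but uses all of them to rebuild an Erdős–Rényi graph. We know of no result that identifies a general SBM with positive tie probabilities from a sample of anonymous ego networks.

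Our main contribution is a max–min formula that breaks the circle for every positive graphon, with no assumption on assortativity, rank or smoothness (Theorem 1). It implies that the subgraphs counted in [8] determine the densities of all others. It also gives a polynomial-time algorithm, `Head-Count` (Theorem 2), and leads to the sparsity threshold for learning from a few egos (Theorems 3 and 4). Kim and Rinaldo suggest that two-hop data might make mixed membership models [1] learnable. For learning the graphon of such a model with positive tie probabilities, ego networks are enough.

Several ingredients are classical. The weights are those of Horvitz and Thompson [9]. The proof of Theorem 1 adapts the telescoping behind Rådström's cancellation law [18] and the parallelogram argument for information projections [6]. The lower bound uses a second moment computation of the kind in [16].

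## 2 The `Head-Count` Algorithm

If alter $j$ had probability $p_j$ of being tied to the ego, then $\sum_j 1/p_j$ estimates the population size. We call this sum a *head count*. The $p_j$ are unknown, but the tie probabilities *between alters* can be estimated, and some alters resemble the ego. Algorithm 1 tries geometric means of the alters' tie probabilities in place of the ego's. Each ego reports its smallest head count, and the largest report is kept.

Algorithm 1: Head-Count

```
Data: Ego networks G_1, ..., G_m; an interval [cρ, ρ] containing all
      tie probabilities; a number τ in (0, 1]
Result: Estimates of the size and the graphon of the whole network
begin
    for e in [m] do
        P ← singular value thresholding estimate [4, 20] of the tie
            probabilities in G_e, with all entries clipped to [cρ, ρ];
        Λ ← probability vectors on the d_e alters with entries ≤ 4/(cτ d_e);
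        h_j(λ) ← ∏_i P_ij^(−λ_i), for each alter j;
        λ* ← a minimizer of Σ_j h_j(λ) over Λ;
        n_e ← Σ_j h_j(λ*);
        W_e ← the matrix P/ρ, with mass h_j(λ*)/n_e on alter j;
    end
    return (n_e, W_e) for the e with the largest n_e;
end
```

The minimization is a convex program, and no nodes are matched across ego networks.

The example in [12], with tie probabilities $0.5$ within and $0.1$ between two equal communities, illustrates the procedure:

1. In a network of size $n$, an ego sees clusters of about $0.25n$ and $0.05n$ alters.
2. Placing the ego in the larger cluster gives the head count $n$. Placing it in the smaller one gives $2.6n$.
3. This ego network cannot decide between the two, since it also arises from a minority ego in a population with communities of sizes $2.5n$ and $0.1n$.
4. In that population, however, the majority egos would have minimal head count $2.6n$. The largest report is correct in both cases.

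### 2.1 Terminology

A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\mu)$. It is *positive* if $W>0$ almost everywhere. For $0<c<1$, let $\mathcal W_c$ be the set of graphons with values in $[c,1]$. An SBM is the case $\Omega=[Q]$, $\mu=\alpha$, $W=\pi$.

The whole network has $n$ nodes with types $Z_i\overset{\text{iid}}{\sim}\mu$. Given the types, ties are independent with probabilities $\rho W(Z_i,Z_j)$, where $0<\rho\le1$. The egos are the nodes $1,\dots,m$. The ego network $G_e$ is the subgraph induced by the $d_e$ neighbors of $e$. We observe each $G_e$ up to isomorphism. The estimators are given $c$ and $\rho$, but not $n$, $\mu$ or $W$. Expected mutual friend counts are of order $n\rho^2$.

Write $t(F,W)$ for the homomorphism density of a simple graph $F$ with $v(F)$ nodes. Write $\delta_\square\le\delta_1$ for the cut and $L^1$ distances, both minimized over couplings. We use three standard facts [11, 15].

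- **(G1)** $\delta_\square(W,W')=0$ iff all homomorphism densities agree, iff some coupling makes $W=W'$ almost everywhere. We then call $W$ and $W'$ *equivalent*.
- **(G2)** The space of graphons is compact under $\delta_\square$, and each $t(F,\cdot)$ is Lipschitz.
- **(G3)** As $k\to\infty$, the matrix $(W(Z_i,Z_j))_{i,j\le k}$ converges to $W$ in $\delta_\square$ in probability, uniformly in $W$.

Let $d(x)=\int W(x,y)\,d\mu(y)$. The *ego graphon* $W_x$ is the function $W$ equipped with the measure $W(x,y)\,d\mu(y)/d(x)$. Given $Z_e=x$, we have $d_e\sim\mathrm{Bin}(n-1,\rho d(x))$, and $G_e$ is drawn from $\rho W_x$. So a large ego network reveals $n\,d(x)$ and the equivalence class of $W_x$, but not $x$.

Finally, let $V$ be a positive graphon on $(\Omega,\nu)$. Let $\mathcal R(V)\subset L^1(\nu)$ be the support of the law of the row $V(z,\cdot)$ for $z\sim\nu$. Let $\mathcal G(V)$ be the $L^1$ closure of the geometric means $(f_1\cdots f_k)^{1/k}$, with $k\ge1$ and $f_i\in\mathcal R(V)$. Define

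$$\psi(V):=\inf_{g\in\mathcal G(V)}\int\frac{d\nu}{g}.$$

When this is finite, it has a unique minimizer $g^*$ (Lemma 1). We then write $V^*$ for $V$ equipped with the measure $d\nu/(\psi(V)g^*)$. Both $\psi(V)$ and the class of $V^*$ depend only on the class of $V$.

## 3 Statistical Analysis of `Head-Count`

Put $\Psi(x):=d(x)\psi(W_x)$. In the absence of noise, an ego of type $x$ reports the head count $n\Psi(x)$ and the graphon $W_x^*$.

**Theorem 1.** *Let $W$ be a positive graphon. For almost every $x$,*

$$\Psi(x)\le1\qquad\text{and}\qquad\delta_1(W_x^*,W)\le2\sqrt{1-\Psi(x)}.$$

*Moreover, $\operatorname{ess\,sup}_x\Psi(x)=1$.*

Let $F^+$ be the *cone* over $F$, obtained by adding one node adjacent to all others. Cones are the subgraphs that an ego can see. Since $n$ is unknown, the observable quantities are the ratios

$$s_F(W):=\frac{t(F^+,W)}{t(K_2,W)^{v(F)}}.$$

**Corollary 1.** *Let $W$ be a positive graphon.*

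*(a) If $W'$ is positive and $s_F(W')=s_F(W)$ for all $F$, then $W'$ is equivalent to $W$.*

*(b) If $W'$ is any graphon and $t(F^+,W')=t(F^+,W)$ for all $F$, then $W'$ is equivalent to $W$.*

### 3.1 Conditions on $W$

Positivity cannot be dropped. Place eight equal communities on the nodes of a graph $H$. Let $\pi_{rs}=1/2$ if $r$ and $s$ are equal or adjacent, and $\pi_{rs}=0$ otherwise. The ego graphons and degrees are the same whether $H$ is one 8-cycle or two 4-cycles. Yet one model is connected and the other is not.

### 3.2 Finite-sample Guarantee

Call $W$ *$(a,D)$-regular* if, for each $\varepsilon\in(0,1]$, the space $\Omega$ can be partitioned into cells of measure at least $a\varepsilon^D$ such that $|W(x,y)-W(x',y)|\le\varepsilon$ for all $y$ whenever $x$ and $x'$ share a cell. SBMs are regular with $D=0$. Hölder graphons on a cube, and mixed membership models with Dirichlet memberships, are regular for suitable $a$ and $D$: take the Voronoi cells of a maximal separated set.

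**Theorem 2.** *There is a constant $C=C(a,D,c)$ with the following property. Let $W\in\mathcal W_c$ be $(a,D)$-regular, suppose $N:=n\rho^2/\log n\ge C$, and put $\varepsilon=N^{-2/(D+2)^2}$ and $\tau=a\varepsilon^D$. With probability at least $1-\exp(-m\tau)-C/n$, the output $(\hat n,\hat W)$ of `Head-Count` satisfies*

$$|\hat n/n-1|\le C\varepsilon\qquad\text{and}\qquad\delta_1(\hat W,W)\le C\sqrt\varepsilon.$$

For an SBM we may take $\tau=\min_q\alpha_q$, so the required number of egos does not grow with the accuracy.

### 3.3 The Sparsity Threshold

A minimum distance estimator needs neither regularity nor the logarithmic factor.

**Theorem 3.** *For all $c,\varepsilon\in(0,1)$ there are a constant $K$ and an estimator $(\hat n,\hat W)$ such that, whenever $m\ge K$, $n\rho^2\ge K$ and $W\in\mathcal W_c$,*

$$\mathbb P\left(|\hat n/n-1|\le\varepsilon\ \text{ and }\ \delta_\square(\hat W,W)\le\varepsilon\right)\ge1-\varepsilon.$$

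**Theorem 4.** *For all $c\in(0,1)$ and $K\ge1$ there are two inequivalent assortative SBMs in $\mathcal W_c$, each with 40 equal communities, with the following property. If $n\to\infty$ with $n\rho^2\le K$ and $m=o(n^{1/8})$, then the total variation distance between the two laws of $(G_1,\dots,G_m)$ tends to zero.*

Thus, when $m\to\infty$ and $m=o(n^{1/8})$, uniformly consistent estimation over $\mathcal W_c$ is possible if and only if $n\rho^2\to\infty$.

**Remark 1.** *Even for $\rho=1$, the two models in Theorem 4 give every ego the same limiting normalized degree and the same limiting distribution of normalized mutual friend counts. These depend only on the common quotient matrix in the proof. So Corollary 1 fails if ego graphons are replaced by their degree distributions.*

## 4 Recovering the Ego's Community

We return to the problem of [12]. Let $\pi_{ss}=w$ and $\pi_{st}=b$ for $s\ne t$, where $w>b>0$, and let the ego be in community $r$. Placing it in community $s\neq r$ gives the head count

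$$n\sum_t\alpha_t\frac{\pi_{rt}}{\pi_{st}}=n\left(1+\frac{(w-b)(w\alpha_r-b\alpha_s)}{wb}\right).\tag{1}$$

The same product $(w-b)(w\alpha_r-b\alpha_s)$ governs the gap in mutual friend counts in [12]. In this model, the community with the most mutual friends is therefore the one with the smallest head count. It is the ego's own community when $w\alpha_r>b\alpha_s$ for all $s\ne r$.

With an estimate of $n$ we can do better. Cluster $G_e$ spectrally into $Q$ groups, compute the head count of each group from the empirical block densities, and return the group whose head count is *closest to $\hat n$*.

**Corollary 2.** *Fix this model, with $Q$ known. Suppose $n\rho^2/\log n\to\infty$ and $\hat n/n\to1$ in probability, as Theorem 2 provides when $m\to\infty$.*

*(a) If $w\alpha_r\ne b\alpha_s$ for all $s\neq r$, then with probability tending to one the procedure finds the ego's community, up to $o(d_e)$ alters.*

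*(b) Otherwise, no rule based on $G_e$ and the true parameters does so with probability above $1/2+o(1)$.*

## 5 Conclusions

The sampling bias of one anonymous ego network can be ambiguous, but in a positive graphon some egos can always correct theirs, and head counts show which egos those are.

Several quantitative questions remain. The constant in Theorem 3 comes from compactness and is not explicit, and we do not claim that the rates in Theorem 2 are optimal. Theorem 4 concerns few egos; the overlaps among all $n$ ego networks may carry more information.

## Proof of Theorem 1

We first check that the objects of Section 2.1 are well defined.

**Lemma 1.** *If $V$ is positive and $\psi(V)<\infty$, the infimum defining $\psi(V)$ has a unique minimizer. If $V'$ is equivalent to $V$, then $\psi(V')=\psi(V)$ and $V'^*$ is equivalent to $V^*$.*

*Proof of Lemma 1.* Write $J(g)=\int d\nu/g$. The set $\mathcal G(V)$ is closed under $(g,g')\mapsto\sqrt{gg'}$. So, when $J(g)$ and $J(g')$ are finite,

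$$\int\left(g^{-1/2}-g'^{-1/2}\right)^2d\nu=J(g)+J(g')-2J\left(\sqrt{gg'}\right)\le J(g)+J(g')-2\psi(V).$$

Along a minimizing sequence, $g^{-1/2}$ therefore converges in $L^2(\nu)$ to some $u\ge1$. Then $g\to u^{-2}$ in $L^1(\nu)$, so $u^{-2}$ belongs to $\mathcal G(V)$ and is a minimizer. The display also gives uniqueness.

Now let $\gamma$ be a coupling under which $V=V'$ almost everywhere, as in (G1). Composition with a coordinate projection embeds $L^1(\nu)$ isometrically in $L^1(\gamma)$. This embedding preserves the law of the rows, geometric means, and $J$. Hence $\mathcal G(V)$ and $\mathcal G(V')$ have the same image in $L^1(\gamma)$. The infima agree, and the minimizers agree $\gamma$-almost everywhere. Reweighting $\gamma$ by $1/(\psi(V)g^*)$ shows that $V^*$ and $V'^*$ are equivalent. □

*Proof of Theorem 1.* Write $f_x=W(x,\cdot)$, $\mathcal R=\mathcal R(W)$ and $\mathcal G=\mathcal G(W)$. Let $\Omega_0$ be the set of $x$ for which $f_x\in\mathcal R$ and $f_x>0$ almost everywhere. It has full measure.

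Fix $x\in\Omega_0$. The measures $\mu$ and $f_x\mu$ have the same null sets, so their $L^1$ topologies agree on $[0,1]$-valued functions. It follows that $\mathcal R(W_x)=\mathcal R$ and $\mathcal G(W_x)=\mathcal G$. Therefore

$$\Psi(x)=\inf_{g\in\mathcal G}I_x(g),\qquad\text{where } I_x(g):=\int\frac{f_x}{g}\,d\mu.$$

Taking $g=f_x$ gives $\Psi(x)\le1$.

Let $g_x$ be the minimizer. The measure of $W_x^*$ has density $f_x/(\Psi(x)g_x)$ with respect to $\mu$. Its Hellinger affinity with $\mu$ is

$$\int\sqrt{\frac{f_x}{\Psi(x)g_x}}\,d\mu=\frac{I_x\left(\sqrt{f_xg_x}\right)}{\sqrt{\Psi(x)}}\ge\sqrt{\Psi(x)}.$$

The total variation distance between the two measures is thus at most $\sqrt{1-\Psi(x)}$. A maximal coupling gives the bound on $\delta_1$.

It remains to rule out that $\Psi\le\theta<1$ on a set $\Omega_1\subset\Omega_0$ of full measure. For integers $k\ge1$, put

$$\|g\|_{1/k}=\left(\int g^{1/k}d\mu\right)^k,\qquad M_k=\sup_{x\in\Omega_1}\|f_x\|_{1/k}.$$

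The rows indexed by $\Omega_1$ are dense in $\mathcal R$, and $\|\cdot\|_{1/k}$ is continuous. Hölder's inequality for geometric means then gives $\|g\|_{1/k}\le M_k$ for all $g\in\mathcal G$. Applying Hölder's inequality to $f_x=(f_x/g_x)\,g_x$, we get

$$\|f_x\|_{1/(k+1)}\le I_x(g_x)\,\|g_x\|_{1/k}\le\theta M_k\qquad(x\in\Omega_1).$$

So $M_{k+1}\le\theta M_k$, and $M_k\le\theta^{k-1}$. For any $x\in\Omega_1$, this says that

$$\int f_x^{1/k}d\mu\le\theta^{(k-1)/k}.$$

As $k\to\infty$ the left side tends to $1$, because $f_x>0$ almost everywhere. The right side tends to $\theta$, a contradiction. □

*Proof of Corollary 1.* For $x\sim\mu$, define the bounded random variables

$$X_F(x)=\left(\frac{d(x)}{t(K_2,W)}\right)^{v(F)}t(F,W_x).$$

Then $\mathbb EX_F=s_F(W)$ and $X_FX_H=X_{F\sqcup H}$. So the numbers $s_F(W)$ give all the mixed moments of $X=(X_F)_F$, and determine its law.

In both parts, $X$ therefore has the same law as its analogue $X'$ for $W'$, where we set $X'_F=0$ at points of degree zero. Given any Borel set of points $x'$ of full measure, its image under $X'$ is analytic, hence measurable, and has probability one. So almost every $x$ has a partner $x'$ in that set with $X(x)=X'(x')$. For such a pair, $W_x$ is equivalent to $W'_{x'}$, and

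$$d'(x')=\kappa\,d(x),\qquad\text{where }\kappa=t(K_2,W')/t(K_2,W).$$

(a) By symmetry, assume $\kappa\ge1$. Lemma 1 and Theorem 1 give $1\ge\Psi'(x')=\kappa\Psi(x)$. Since $\operatorname{ess\,sup}\Psi=1$, we get $\kappa=1$. The reweighted graphons of $x$ and $x'$ are equivalent, so $\delta_1(W,W')\le4\sqrt{1-\Psi(x)}$ for almost every $x$. This bound can be made arbitrarily small.

(b) Here $\kappa=1$. By the same matching in reverse, almost every $y$ has $d'(y)>0$ and $W'_y$ positive. Thus, for almost every triple of points, if $W'$ is positive on two of its pairs then it is positive on the third. Put $S_y=\{z:W'(y,z)>0\}$. For almost every $y$, up to null sets, $W'$ is positive on $S_y\times S_y$ and zero on $S_y\times S_y^c$.

Any two such sets are equal or disjoint up to null sets, and each has positive measure. Since $d'>0$, they partition the space into countably many pieces. Theorem 1, applied to each piece, bounds $\Psi'(x')$ by the measure of the piece containing $x'$. But $\Psi'(x')=\Psi(x)$ can be arbitrarily close to $1$. So there is only one piece, $W'$ is positive, and (a) applies. □

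## Proof of Theorem 2

We use [20, Theorem 1]. Let a graph on $d$ nodes have independent ties with probabilities $\rho M_{ij}$, where $M_{ij}\in[0,1]$, $M_{ii}=0$ and $d\rho\ge\log d$. Thresholding its singular values at a suitable constant multiple of $\sqrt{d\rho}$ gives an estimate $\hat M$ such that, with probability at least $1-d^{-4}$,

$$\frac{\|\hat M-M\|_F^2}{d^2}\le C_0\min_{r}\left\{\frac r{d\rho}+\min_{\operatorname{rank}M'\le r}\frac{\|M-M'\|_F^2}{d^2}\right\}.$$

*Proof of Theorem 2.* Implied constants depend only on $a$, $D$ and $c$. By enlarging $C$, we may assume that $\varepsilon$ is small. Put $\zeta=N^{-1/(D+2)}$, so that $\zeta\le\varepsilon$ and $\zeta/\sqrt\tau=O(\varepsilon)$. Fix a partition at scale $\varepsilon$.

*Two concentration events.* For an ego of type $x$, give alter $j$ the ideal weight $h_j^0=1/(\rho W(x,Z_j))$. The total ideal weight in a cell $U$ has mean $(n-1)\mu(U)$. Given $x$, it is a sum of independent terms bounded by $1/(c\rho)$. Since $\log n/(\tau n\rho)=O(\varepsilon^2)$, Bernstein's inequality shows that

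$$\sum_{j:Z_j\in U}h_j^0=(1+O(\varepsilon))\,n\mu(U)\tag{2}$$

for all egos and cells, with probability $1-O(1/n)$. Each cell then holds between $c\rho n\mu(U)/2$ and $2\rho n\mu(U)$ alters. In particular, $cn\rho/2\le d_e\le2n\rho$.

The partition at scale $\zeta$ approximates the matrix $(W(Z_i,Z_j))$ entrywise to within $\zeta$ by a matrix of rank at most $1/(a\zeta^D)$. The diagonal contributes $O(1/d_e)$ to the mean squared error, and clipping does not increase the error. As $d_e\ge c\sqrt n/2$, the cited theorem and a union bound give

$$\frac1{d_e^2}\sum_{i,j}\left(P_{ij}/\rho-W(Z_i,Z_j)\right)^2=O(\zeta^2)\tag{3}$$

for all egos, with probability $1-O(1/n)$. Assume (2) and (3) from now on.

For $\lambda\in\Lambda$, define $r_j(\lambda)$ by

$$\log h_j(\lambda)=-\log\rho-\sum_i\lambda_i\log W(Z_i,Z_j)+r_j(\lambda).$$

Jensen's inequality gives $r_j(\lambda)^2\le c^{-2}\sum_i\lambda_i(P_{ij}/\rho-W(Z_i,Z_j))^2$. By (3) and the cap on $\lambda_i$,

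$$\frac1{d_e}\sum_j|r_j(\lambda)|=O(\zeta/\sqrt\tau)=O(\varepsilon)\quad\text{uniformly over }\Lambda.\tag{4}$$

*No ego reports too much.* The cell containing $x$ holds at least $c\tau d_e/4$ alters, so the uniform distribution $\lambda^0$ on them lies in $\Lambda$. All weights lie in $[1/\rho,1/(c\rho)]$. Hence (4) gives

$$\sum_j|h_j(\lambda^0)-h_j^0|=O(\varepsilon n).\tag{5}$$

With (2), this yields $n_e\le\sum_jh_j(\lambda^0)\le(1+O(\varepsilon))n$.

*Some ego reports enough.* Let $L(z)=\int\log W(z,y)\,d\mu(y)$, and let $p_j=h_j^0/\sum_ih_i^0$, which is at most $1/(cd_e)$. By (2), $\sum_jp_j\log W(z,Z_j)=L(z)+O(\varepsilon)$ for every $z$. Jensen's inequality and (4) now give, for all $\lambda\in\Lambda$,

$$\log\frac{\sum_jh_j(\lambda)}{\sum_jh_j^0}\ge\sum_jp_j\log\frac{h_j(\lambda)}{h_j^0}\ge L(x)-\sup L-O(\varepsilon).$$

There is a cell on which $L\ge\sup L-\varepsilon/c$. It contains an ego with probability at least $1-\exp(-m\tau)$. In that case $\hat n=(1+O(\varepsilon))n$.

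*The selected ego has the right weights.* The midpoint of $\lambda^*$ and $\lambda^0$ lies in $\Lambda$, so for the selected ego

$$\begin{aligned}\sum_j\left(\sqrt{h_j(\lambda^*)}-\sqrt{h_j(\lambda^0)}\right)^2&=\hat n+\sum_jh_j(\lambda^0)-2\sum_jh_j\left(\tfrac{\lambda^*+\lambda^0}2\right)\\&\le\sum_jh_j(\lambda^0)-\hat n=O(\varepsilon n).\end{aligned}$$

By Cauchy–Schwarz and (5), replacing the node masses of $\hat W$ by $p$ costs $O(\sqrt\varepsilon)$ in $\delta_1$. By (3), then replacing its entries by $W(Z_i,Z_j)$ costs $O(\zeta)$. By (2), $p$ and $\mu$ can be coupled to fall in the same cell with probability $1-O(\varepsilon)$. The resulting graphon is therefore within $O(\varepsilon)$ of $W$. □

Solving the convex programs only to additive error $1$ changes none of these bounds.

## Proof of Theorem 3

All limits here are taken as $\min(m,n\rho^2)\to\infty$, uniformly over $\mathcal W_c$.

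Condition on the alters of $e$ and their types, and let $A$ be the adjacency matrix of $G_e$. For $0<u\le1$, Bernstein's inequality and a union bound over sets $S,T$ of alters give

$$\mathbb P\Bigg(\max_{S,T}\Bigg|\sum_{i\in S,\,j\in T,\,i\ne j}\big(A_{ij}-\rho W(Z_i,Z_j)\big)\Bigg|>u\rho d_e^2\Bigg)\le2\cdot4^{d_e}\exp\left(-\frac{u^2\rho d_e^2}6\right).\tag{6}$$

Since $\rho d_e\to\infty$ in probability, (6) and (G3) show that $\delta_\square(A/\rho,W_{Z_e})\to0$ in probability. Let $H_e$ be a $[0,1]$-valued graphon nearest to $A/\rho$ in cut distance. Then $\delta_\square(H_e,W_{Z_e})\to0$ in probability as well.

Also, $d_e/(n\rho)-d(Z_e)\to0$ in every $L^p$. So by (G2), for each $F$,

$$\mathbb E\left|\left(\frac{d_e}{n\rho}\right)^{v(F)}t(F,H_e)-d(Z_e)^{v(F)}t(F,W_{Z_e})\right|\to0.$$

The subtracted terms are independent over $e$, lie in $[0,1]$, and have mean $t(F^+,W)$. Let $\bar d$ be the average of $d_1,\dots,d_m$, and put

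$$\hat s_F=\frac1m\sum_e(d_e/\bar d)^{v(F)}t(F,H_e).$$

By Chebyshev's inequality, $\bar d/(n\rho)-t(K_2,W)\to0$ and $\hat s_F-s_F(W)\to0$ in probability.

The set $\mathcal W_c$ is compact, as it is the image of the space of graphons under $V\mapsto c+(1-c)V$. The functions $s_F$ are continuous on it, and they separate its equivalence classes by Corollary 1. Fix $\varepsilon'>0$. By compactness of the set of pairs at distance at least $\varepsilon'$, there are a finite family $\mathcal F$ and $\eta>0$ such that, on $\mathcal W_c$,

$$\max_{F\in\mathcal F}|s_F(V)-s_F(V')|\le\eta\quad\Longrightarrow\quad\delta_\square(V,V')<\varepsilon'.$$

Let $\hat W$ minimize $\max_{F\in\mathcal F}|s_F(\cdot)-\hat s_F|$ over $\mathcal W_c$, and put $\hat n=\bar d/(\rho\,t(K_2,\hat W))$. With probability tending to one, $\delta_\square(\hat W,W)<\varepsilon'$ and $|\hat n/n-1|\le2\varepsilon'/c$. Take $\varepsilon'=c\varepsilon/2$. □

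## Proof of Theorem 4

Let $\Gamma$ and $\Gamma'$ be the collinearity graphs of the symplectic generalized quadrangle of order $3$ and of its dual. Both are strongly regular with parameters $(40,12,2,4)$. In both, the neighbors of each node form four disjoint triangles. The quadrangles are not isomorphic [17, 3.2.1], and their lines are the maximal cliques of the graphs. So $\Gamma\not\cong\Gamma'$.

Put $\beta=\min\{(1-c)/2,\,1/(20\sqrt K)\}$ and

$$W(r,s)=1-\beta\operatorname{dist}_\Gamma(r,s),$$

with the uniform measure on the 40 types. Define $W'$ from $\Gamma'$ in the same way. Both models are assortative and lie in $\mathcal W_c$. The value $1$ occurs only on the diagonal, so a coupling as in (G1) would be supported on a bijection, which would be a graph isomorphism. Hence $W$ and $W'$ are inequivalent.

Define a *Poisson ego network* as follows. Choose $r$ uniformly, take independent $\mathrm{Poi}((n-m)\rho W(r,t)/40)$ numbers of alters of each type $t$, and draw their ties from $\rho W$. Below, $n$ is large enough that $m\rho\le1/10$ and $m\le n/10$. Implied constants depend only on $K$.

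**Lemma 2.** *In either model, $(G_1,\dots,G_m)$ is within $O(m^2\sqrt\rho)$ in total variation of $m$ independent Poisson ego networks.*

*Proof of Lemma 2.* Condition on the types of the egos. Deleting all ties between egos changes the sample with probability at most $m^2\rho$.

Next, whenever a pair of alters lies in several ego networks, redraw its tie independently in all but the first. This changes the sample with probability at most $m^2n^2\rho^5\le m^2K^2\rho$. Let $N_{et}$ be the number of alters of $e$ with type $t$. Given these counts, the unlabeled ego networks are now independent, and the law of each depends only on its own counts. It remains to compare the counts.

For nonempty $S\subset[m]$, let $X_{St}$ count the non-ego nodes of type $t$ whose set of adjacent egos is $S$. The sum of these variables is $\mathrm{Bin}(n-m,p)$ with $p\le m\rho$. This is within $p$ in total variation of the Poisson law with the same mean [2]. At that cost, we may take the $X_{St}$ to be independent Poisson variables with their original means.

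Write $N_{et}=X_{\{e\}t}+Y_{et}$. The family $(Y_{et})$ is independent of $(X_{\{e\}t})$, and

$$\mathbb EX_{\{e\}t}\ge n\rho/100,\qquad\mathbb EY_{et}\le mn\rho^2.$$

Shifting a $\mathrm{Poi}(\xi)$ variable by one changes its law by at most $\xi^{-1/2}$ in total variation. Removing all the $Y_{et}$ therefore costs at most

$$40m\cdot mn\rho^2\cdot\frac{10}{\sqrt{n\rho}}\le400m^2\sqrt{K\rho}.$$

Adding back mutually independent copies of them costs no more than this, and produces the required independent Poisson counts. □

**Lemma 3.** *The Poisson ego networks of $W$ and $W'$ are within $2\sqrt\rho$ in total variation.*

*Proof of Lemma 3.* Fix any ego type in each model. Split the types into classes $C_0,C_1,C_2$, of sizes $1,12,27$, by their distance from the ego's type. In both graphs, the number of neighbors that a node of one class has in another is given by the quotient matrix

$$\begin{pmatrix}0&12&0\\1&2&9\\0&4&8\end{pmatrix}.$$

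Let $\Pi$ be the projection of $\mathbb R^{40}$ that averages over classes. It commutes with $W$. The entries of $\bar W=\Pi W\Pi$ depend only on the classes, and are the same in both models. Put $\Theta=W-\bar W=(I-\Pi)W$. Its entries have absolute value at most $2\beta$.

The number $d$ of alters and their classes $a_1,\dots,a_d$ have the same law in both models, and we condition on them. The types $\sigma_i$ are then independent and uniform in their classes. Since $\mathbb Ed\le K/\rho$, Chebyshev's inequality lets us assume $d\le2K/\rho$ at a cost of $\rho$.

*Expansion of the likelihood.* Let $\mathbb Q$ draw ties independently with probabilities $q_{ij}=\rho\bar W(a_i,a_j)$. The likelihood ratio of the first model with respect to $\mathbb Q$ is

$$\mathcal L=\mathbb E_\sigma\prod_{i<j}\left(1+\rho\,\Theta(\sigma_i,\sigma_j)\frac{A_{ij}-q_{ij}}{q_{ij}(1-q_{ij})}\right).$$

For an edge set $H$ on $[d]$, put $\theta_H=\mathbb E_\sigma\prod_{ij\in H}\Theta(\sigma_i,\sigma_j)$. Let primes denote the second model. By orthogonality,

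$$\mathbb E_{\mathbb Q}(\mathcal L-\mathcal L')^2=\sum_H(\theta_H-\theta'_H)^2\prod_{ij\in H}\frac{\rho^2}{q_{ij}(1-q_{ij})}.\tag{7}$$

If $H$ has a node of degree one, then $\theta_H=\theta'_H=0$, because $\Pi\Theta=0$.

*Cycles cancel.* Let $E_a$ be the coordinate projection onto $C_a$. For a cycle $H$ through classes $b_1,\dots,b_k$,

$$\theta_H=\frac{\operatorname{tr}(E_{b_1}\Theta\cdots E_{b_k}\Theta)}{|C_{b_1}|\cdots|C_{b_k}|}.$$

This trace can be computed on the invariant subspace $\ker\Pi$, which has dimension 37. On it, $E_0=0$ and $E_2=I-E_1$. The adjacency matrix $B$ of $\Gamma$ satisfies $B^2+2B-8I=0$ there. So $T=(B+4I)/6$ is a projection on $\ker\Pi$, and $\Theta=\beta(B+2I)=\beta(6T-2I)$.

A word in the two projections $E_1$ and $T$ has trace $37$, $\operatorname{tr}E_1$, $\operatorname{tr}T$, or $\operatorname{tr}(E_1TE_1)^j$ for some $j\geq1$. Here $\operatorname{tr}E_1=11$. The quotient matrix has trace $10$, so $B$ has trace $-10$ on $\ker\Pi$, and $\operatorname{tr}T=23$. Finally, $E_1TE_1$ is determined by the graph induced on $C_1$, which is four triangles. All these traces agree in the two models. Since $\theta_H$ is multiplicative over components, $\theta_H=\theta'_H$ for every disjoint union of cycles.

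*The remaining terms.* Every other nonzero term of (7) has $v$ non-isolated nodes and $\ell>v$ edges. The number of such $H$ is at most

$$\binom dv\binom{\binom v2}{\ell}\le\left(\frac{3d}v\right)^v(2v)^\ell.$$

As $q_{ij}(1-q_{ij})\ge\rho/4$, each contributes at most $4y^\ell$, where $y=16\beta^2\rho$. Our choice of $\beta$ gives $6dy\le192K\beta^2\le1/2$. Therefore

$$\mathbb E_{\mathbb Q}(\mathcal L-\mathcal L')^2\le4\sum_{v=1}^d(6dy)^v\sum_{k\ge1}(2vy)^k\le16y\sum_{v\ge1}v2^{-v}=32y\le2\rho.$$

By Cauchy–Schwarz, the conditional total variation distance is at most $\sqrt\rho$. □

*Proof of Theorem 4.* By Lemmas 2 and 3, the total variation distance is $O(m^2\sqrt\rho)=O(m^2n^{-1/4})$, which tends to zero. □

## Proof of Corollary 2

The ego network is an SBM with the full-rank matrix $\rho\pi$ and community proportions proportional to $\alpha_t\pi_{rt}$.

(a) For a fixed full-rank $\pi$ and fixed positive proportions, spectral clustering misclassifies $o(d_e)$ nodes with probability tending to one, provided $d_e\rho/\log d_e\to\infty$ [14, Theorem 3.1]. So the cluster sizes are $(1+o(1))n\rho\,\alpha_t\pi_{rt}$. By (6), the empirical block densities are $(1+o(1))\rho\pi_{st}$. The head count of cluster $r$, divided by $n$, therefore tends to $1$. By (1), those of the other clusters have limits different from $1$.

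(b) If $w\alpha_r=b\alpha_s$, then exchanging $r$ and $s$ preserves both $\pi$ and the proportions among the alters. Jointly with $G_e$, the set of alters in $r$ thus has the same law as the set of alters in $s$. These sets are disjoint, and with probability tending to one each has size of order $d_e$. Any rule is equally likely to approximate either one, and it cannot approximate both. □
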